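# Estimating a log-concave density without independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the Hellinger risk of the maximum likelihood estimator of a log-concave density on the line under arbitrary dependence among the observations. The optimal rate $n^{-4/5}$ for the squared distance, known for independent data, is shown to require only pairwise independence. For every sequence of strong mixing coefficients $\alpha_k$, the minimax Hellinger risk is determined up to universal constants, and the maximum likelihood estimator attains it. The rate for independent data persists if and only if $\sum_{k\ge1}(\alpha_k/k)^{1/5}<\infty$.

## 1. Introduction

Pal, Woodroofe and Meyer [13] proved that the non-parametric maximum likelihood estimator (NPMLE) $\hat f_n$ of a log-concave density $f$, computed from an independent sample, is almost surely consistent in the Hellinger distance $h$. Doss and Wellner [5] found the rate $n^{-4/5}$ for $h^2(f,\hat f_n)$. Kim and Samworth [10] showed that $Eh^2(f,\hat f_n)\le Cn^{-4/5}$ uniformly in $f$, and that no estimator has a better rate. See [7], [9], [11] and the survey [15] for uniform convergence, adaptation and higher dimensions. The proofs in [5] and [10] use bracketing entropy and exponential inequalities for independent variables.

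Less is known for dependent data. Consistency for ergodic sequences follows from the continuity theorem of Dümbgen, Samworth and Schuhmacher [8]. Its quantitative form, due to Barber and Samworth [1], applies to any sample, but it turns a Wasserstein error of order $n^{-1/2}$ into a bound of order only $n^{-1/4}$ for $h^2$. Lecestre [12] obtains $n^{-4/5}$ up to logarithmic factors for a different estimator in Markovian models. Deb and Mukherjee [4] develop general entropy bounds under $\beta$- and $\rho$-mixing.

Here independence is removed with no loss. We prove a risk bound that involves only variances of sample averages and contains the univariate upper bound of [10] as a special case. We also solve the minimax problem under strong mixing. If the mixing coefficients are at most $\alpha_k$, and $\tau(u)=\#\{k\ge0:\alpha_k>u\}$, then the minimax value of $Eh$ and the maximal value of $Eh(f,\hat f_n)$ are both of order $\sqrt{R_n}$, where

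$$R_n=\int_0^1\min\Big\{1,\Big[\frac{\tau(u)}{nu}\Big]^{4/5}\Big\}\,du. \tag{1.1}$$

For $\alpha_k=(k+1)^{-\theta}$, the order of $R_n$ is $n^{-\theta/(\theta+1)}$, $n^{-4/5}\log n$ or $n^{-4/5}$, according as $\theta<4$, $\theta=4$ or $\theta>4$. So summability of the coefficients, which preserves the $L^2$ rates of linear density estimators [14], [18], is not enough in this problem.

Section 2 contains a deterministic inequality for the NPMLE. The upper bounds are deduced from it in Section 3, the lower bound is proved in Section 4, and examples are given in Section 5. Throughout, $C$ and $c$ denote positive universal constants whose values may change.

## 2. The NPMLE

Let $f$ be a log-concave density with distribution function $F$. In this section $X_1,\dots,X_n$ are arbitrary points in the interior of its support. Put

$$\ell_n(g)=\sum_{i=1}^n\log g(X_i),\qquad h^2(f,g)=\int(\sqrt f-\sqrt g)^2dx .$$

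Unless all the $X_i$ coincide, $\ell_n$ has a unique maximizer $\hat f_n$ among upper semicontinuous log-concave densities, and $\hat f_n$ is positive exactly on $[\min X_i,\max X_i]$; see [8], [13]. If they coincide, let $\hat f_n$ be any density.

We work on the quantile scale. Let $U_i=F(X_i)$, let $Q_n$ be the empirical measure of the $U_i$, and let $\nu_n$ be $Q_n$ minus Lebesgue measure on $(0,1)$. Write $x(u)=F^{-1}(u)$, $\bar u=\min(u,1-u)$ and $J(u)=f(x(u))$. Derivatives are taken from the right. Since $J'(u)=(\log f)'(x(u))$, the positive function $J$ is concave, as observed by Bobkov [3]. Hence $\lambda=J'/J$ is non-increasing and, for $0<u<v<1$,

$$\frac{1-v}{1-u}\le\frac{J(v)}{J(u)}\le\frac vu,\qquad -\frac1{1-u}\le\lambda(u)\le\frac1u. \tag{2.1}$$

Call $W:(0,1]\to(0,\infty)$ a *profile* if $W(u)$ is non-decreasing and $W(u)/u$ is non-increasing. Set $W(u)=W(1)$ for $u>1$, and

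$$\Psi(W)=\int_0^1\min\Big\{1,\Big[\frac{W(u)}{u^2}\Big]^{4/5}\Big\}\,du. \tag{2.2}$$

In Section 3, $W(u)$ will bound the variance of the noise on sets of probability $u$. Fix a profile with $\Psi(W)<2^{-8}$. We build a partition adapted to $f$ and $W$ by dyadic refinement, in the manner of Birman and Solomjak [2].

For $j\ge0$, define $u_j$ by $u_j^3W(u_j)=2^{-5j}$, and let $m_j=2^ju_j$. The monotonicity properties of $W$ give

$$2\le \frac{u_{j}}{u_{j+1}}\le4,\qquad \frac{m_j}2\le m_{j+1}\le m_j,\qquad m_j^{-5}=\frac{W(u_j)}{u_j^2},\qquad 2^jW(u_j)=u_jm_j^{-4}. \tag{2.3}$$

Also $m_j\to0$, and $m_j\le1$ if and only if $W(2^{-j})\ge4^{-j}$. Let $N$ be the first index with $m_N\le1$, and let $\delta=2^{-N}$. The integrand in (2.2) equals one on $(0,\delta]$. So $\delta\le\Psi(W)$ and $N>8$.

A dyadic interval of level $j$ is an interval $I=(i2^{-j},(i+1)2^{-j}]\subset(0,1]$. Let $3I$ and $5I$ be the closed intervals with the same center and three and five times the length. Call $I$ *flat* if

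$$5I\subset(0,1)\quad\text{and}\quad |I|\operatorname{osc}_{5I}\lambda\le m_j^{-2},$$

where osc denotes the supremum minus the infimum. Start with the intervals of level 8, and repeatedly bisect every interval of level less than $N$ that is not flat. Let $\Pi$ be the resulting partition of $(0,1]$, and let $t_j$ be the total length of its members of level $j$.

**Lemma 1.** *No point belongs to more than 16 of the intervals $3I$, $I\in\Pi$. Moreover, $t_j\le Cu_j$ for $8\le j\le N$, and*

$$\sum_{j=8}^N2^jW(u_j)=\sum_{j=8}^Nu_jm_j^{-4}\le C\Psi(W). \tag{2.4}$$

*Proof.* Suppose that $I,I'\in\Pi$ have levels $j$ and $j'\ge j+4$, and that $3I$ meets $3I'$. Then $I$ is flat, because $j<N$. If $I''$ is the parent of $I'$, then $5I''$ meets $3I$ and has length at most $5|I|/8$, so $5I''\subset5I$. Since $m_{j'-1}\le m_j$, the interval $I''$ is flat and would not have been bisected. Thus at most four levels contribute at any point, with at most four intervals each.

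Next let $8\le j<N$, so that $m_j>1$. At most $2(m_j+3)\le8m_j$ intervals of level $j$ fail to satisfy $5I\subset[u_j,1-u_j]$. By (2.1), the sum of $\operatorname{osc}_{5I}\lambda$ over the others is at most $10/u_j$, so at most $10m_j$ of them are not flat. Therefore $t_{j+1}\le18u_j\le72u_{j+1}$. Also $t_8\le1\le2^8u_8$.

Finally, the intervals $(u_j/2,u_j]$ are disjoint. For $j\le N$ we have $m_j\ge1/2$, so the integrand of (2.2) is at least $m_j^{-4}/16$ on $(u_j/2,u_j]$. Its integral over $(1,\infty)$ is at most $\frac53W(1)^{4/5}\le\frac53\Psi(W)$. This proves (2.4). □

For a finite signed measure $\mu$, define the seminorms

$$\|\mu\|_I^2=\frac1{|I|}\sum_{A\subset I}\Big(\frac{|A|}{|I|}\Big)^{1/2}\mu(A)^2,\qquad \|\mu\|^2=\sum_{I\in\Pi}\|\mu\|_I^2, \tag{2.5}$$

where $A$ runs over the dyadic subintervals of $I$, including $I$.

**Lemma 2.** *Let $I=(a,b]$ be dyadic, $p=|I|$, $z=\|\nu_n\|_I$ and $G(t)=\nu_n((a,t])$. Then*

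$$|G(b)|\le\sqrt p\,z,\qquad \int_IG^2dt\le3p^2z^2,\qquad \sup_I|G|\le C\big[\sqrt p\,z+(pz)^{2/3}\big].$$

*Proof.* The first bound is immediate. Up to the point $t$, the interval $(a,t]$ is a disjoint union of sets $A_l(t)$, $l\ge1$, each empty or dyadic of length $2^{-l}p$. A given dyadic interval occurs only when $t$ lies in its right sibling. By the Schwarz inequality, $G(t)^2\le3\sum_l2^{l/2}\nu_n(A_l(t))^2$ for almost every $t$. Integration gives the second bound.

For the third, note that $G(t)+t$ is non-decreasing. If $G(t)=y>0$, then either $b-t\le y/2$ and $G(b)\ge y/2$, or $G\ge y/2$ on $[t,t+y/2]\subset I$. If $G(t)=-y<0$, then $t-a\ge y$ and $G\le-y/2$ on $[t-y/2,t]$. Hence $\sup_I|G|\le2|G(b)|+2(\int_IG^2)^{1/3}$. □

Now let $g$ be another log-concave density, and write

$$\psi(u)=\log\frac{g(x(u))}{J(u)},\qquad \chi=\log\frac{1+e^\psi}2,\qquad H_I=\int_{3I\cap(0,1)}(e^{\psi/2}-1)^2du,\qquad \eta_I=\sqrt{H_I/|I|}.$$

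The value $\psi=-\infty$ is allowed. By Lemma 1,

$$\sum_{I\in\Pi}H_I\le16h^2(f,g). \tag{2.6}$$

The next lemma is a local form of the bound on the height of a log-concave density in [13, Lemma 3].

**Lemma 3.** *If $h^2(f,g)\le1/32$ and $I\in\Pi$, then $\psi(u)\le C(1+\eta_I)+\log_+(|I|/\bar u)$ for $u\in I\cap(0,1)$.*

*Proof.* Let $a<b$ be the endpoints of $I$, and let $p=b-a$. By reflection, it suffices to treat $b\le1/2$ and $u\in[a,b]$, $u>0$. Put $M=g(x(u))/J(b)$. By (2.1), $J(b)/J(u)\le2\max(1,p/u)$. So it is enough to show that $\log M\le C(1+\eta_I)$, and we may suppose that $M>1$.

Some $v\in(3/4,7/8)$ has $(e^{\psi(v)/2}-1)^2\le1/4$, and then $g(x(v))\ge J(v)/4\ge J(b)/32$. The point $y=x(b+p)$ lies between $x(u)$ and $x(v)$, so $g(y)\ge J(b)/32$. Since $J\le2J(b)$ on $[b,b+p]$, we have $y-x(u)\ge p/[2J(b)]$. Log-concavity and Jensen's inequality now give

$$\frac p2\sqrt{\frac M{32}}\le[y-x(u)]\sqrt{g(x(u))g(y)}\le\int_{x(u)}^yg\,dx=\int_u^{b+p}e^{\psi}\le p(4+2\eta_I^2).$$

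Take logarithms. □

**Lemma 4.** *If $h^2(f,g)\le1/32$ and $I\in\Pi$ has level $j$, then*

$$\int_I\chi\,d\nu_n\le\frac{H_I}{512}+C\big(\|\nu_n\|_I^2+|I|m_j^{-4}\big)+\int_I\log_+(\delta/\bar u)\,dQ_n(u). \tag{2.7}$$

*Proof.* Use the notation of Lemma 2, and drop the subscripts from $H_I$ and $\eta_I$.

Suppose first that $j=N$. Since $-\log2\le\chi\le\psi_+$ and $Q_n(I)\le p+\sqrt p\,z$, Lemma 3 bounds the left side of (2.7) by the last integral plus $C(\sqrt p+\sqrt H)(\sqrt p+z)$. As $m_N\le1$, (2.7) follows from Young's inequality.

Now let $j<N$, so that $I$ is flat and $\epsilon:=m_j^{-2}\le1$. By (2.1), $J$ varies by a factor of at most 4 on $3I$. Let $L$ be a tangent line to $\log f$ at $x(b)$ with slope $J'(b)$. Then

$$\psi(u)=\gamma(x(u))+r(u),\qquad \gamma=\log g-L,\qquad r(u)=L(x(u))-\log J(u).$$

Here $\gamma$ is concave, $r(b)=0$ and $r'=[J'(b)-J']/J$. As measures,

$$0\le-dJ'=-J\,d\lambda-J\lambda^2du\le-J\,d\lambda .$$

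So flatness gives

$$|r'|\le4\epsilon/p\quad\text{and}\quad|r|\le12\epsilon\quad\text{on }3I. \tag{2.8}$$

*Case 1: $\eta\le1/4$.* Divide each of the two components of $3I\setminus I$ into three equal parts. In the first and last part of each, choose a point at which $(e^{\psi/2}-1)^2\le3\eta^2\le3/16$. This gives points $v_1<v_2\le a<b\le v_3<v_4$ with $v_2-v_1\ge p/3$, $v_4-v_3\ge p/3$ and $|\psi(v_i)|\le C\eta$. Thus $|\gamma(x(v_i))|\le C(\eta+\epsilon)$.

By concavity, $\gamma$ is finite on $[x(v_2),x(v_3)]$, and its slopes there lie between those of the two outer chords. Using $x'=1/J$ and (2.8), we find that $|\psi|+p|\psi'|\le C(\eta+\epsilon)$ almost everywhere on $I$. The same holds for $\chi$, which is a 1-Lipschitz function of $\psi$ vanishing at zero. Integration by parts and Lemma 2 give

$$\int_I\chi\,d\nu_n=\chi(b)G(b)-\int_IG\chi'\,du\le C(\sqrt H+\epsilon\sqrt p)\,z,$$

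which implies (2.7).

*Case 2: $\eta>1/4$.* Let $\tilde\chi(u)=\log[(1+e^{\gamma(x(u))})/2]$. On $I$ we have $|\chi-\tilde\chi|\le12\epsilon$ and $\bar u\ge p$. So $-\log2\le\tilde\chi\le C\eta$ by Lemma 3. The upper level sets of $\tilde\chi$ are intervals, and integration over the levels gives $\int_I\tilde\chi\,d\nu_n\le C\eta\sup_I|G|$. Using Lemma 2 and $p<16H$,

$$\begin{aligned}\int_I\chi\,d\nu_n&\le C\eta\big[\sqrt p\,z+(pz)^{2/3}\big]+12\epsilon(2p+\sqrt p\,z)\\&\le C\big[\sqrt H\,z+H^{2/3}z^{2/3}+\epsilon\sqrt p\,(\sqrt H+z)\big].\end{aligned}$$

Young's inequality again gives (2.7). □

**Theorem 2.1.** *Let $W$ be a profile with $\Psi(W)<2^{-8}$, and let $T_n=\int\log_+(\delta/\bar u)\,dQ_n(u)$. Then*

$$h^2(f,\hat f_n)\le C\big[\Psi(W)+\|\nu_n\|^2+T_n\big]. \tag{2.9}$$

*Proof.* Denote the bracket by $B$. First let $g$ be a log-concave density with $\ell_n(g)\ge\ell_n(f)$ and $h^2(f,g)\le1/32$. We use the average $\bar f=(f+g)/2$, a device from van de Geer [17]. Since $\chi\ge\psi/2$, we have $\int\chi\,dQ_n\ge0$. Also $|\bar f^{1/2}-f^{1/2}|\ge|g^{1/2}-f^{1/2}|/4$. Therefore

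$$\frac1{16}h^2(f,g)\le h^2(f,\bar f)\le\int f\log(f/\bar f)\,dx=-\int_0^1\chi\,du\le\int\chi\,d\nu_n .$$

Sum (2.7) over $\Pi$, and use (2.6) and Lemma 1. The last integral is at most $h^2(f,g)/32+CB$. Hence $h^2(f,g)\le CB$.

It remains to show that $B\ge c$ if the sample is degenerate or $h^2(f,\hat f_n)>1/32$; this suffices because $h^2\le2$. The intervals $(0,2^{-8}]$ and $(1-2^{-8},1]$ are unions of members of $\Pi$, and $\|\nu_n\|_I^2\ge|I|$ when $Q_n(I)=0$. So $B\ge2^{-8}$ if either interval contains no $U_i$. This covers degenerate samples.

Otherwise, $S=[\min X_i,\max X_i]$ has probability at least $1-2^{-7}$ under $f$. For $0\le t\le1$, let $g_t$ be the density proportional to $f^{1-t}\hat f_n^{\,t}1_S$. It is log-concave. Its normalizing integral is at most one by Hölder's inequality, so $\ell_n(g_t)\ge\ell_n(f)$. Further, $h^2(f,g_t)$ is continuous in $t$ and is at most $1/64$ at $t=0$. If it exceeds $1/32$ at $t=1$, then it equals $1/32$ for some $t$, and the first part of the proof gives $1/32\le CB$. □

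## 3. Consistency

From now on, the $X_i$ are random variables with a common log-concave density $f$, so that the $U_i$ are uniform. Neither independence nor stationarity is assumed. Let $\mathcal S_u$ be the class of Borel functions $s:(0,1)\to[-1,1]$ that vanish off a set of measure at most $u$, and write $\mu(s)=\int s\,d\mu$. We show that *the variances of the averages $Q_n(s)$ control the risk of the NPMLE*, and then treat mixing sequences.

**Lemma 5.** *Let $W$ be as in Theorem 2.1, and let $\mu$ be a random finite signed measure on $(0,1)$.*

(i) *If $E\mu(s)^2\le W(u)$ for all $0<u\le1$ and $s\in\mathcal S_u$, then $E\|\mu\|^2\le C\Psi(W)$.*

(ii) *If $E|\mu(s)|\le\kappa$ for all $s\in\mathcal S_1$, then $E\|\mu\|\le C\kappa/\sqrt\delta$.*

*Proof.* Let $Z_{jl}^2=\sum_A\mu(A)^2$, where $A$ runs over the dyadic intervals of level $j+l$ that lie in members of $\Pi$ of level $j$. Then

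$$\|\mu\|^2=\sum_{j=8}^N\sum_{l\ge0}2^{j-l/2}Z_{jl}^2 .$$

For fixed $j$ and $l$, these intervals are disjoint and non-random. So $s=\sum_A\varepsilon_A1_A$ belongs to $\mathcal S_{t_j}$ for every choice of signs $\varepsilon_A$.

In case (i), averaging over the signs gives $EZ_{jl}^2\le W(t_j)\le CW(u_j)$ whenever $t_j>0$, and (2.4) applies. In case (ii), Khintchine's inequality gives $EZ_{jl}\le C\kappa$. Hence $E\|\mu\|\le\sum_{j,l}2^{j/2-l/4}EZ_{jl}\le C\kappa2^{N/2}$. □

**Theorem 3.1.** *If $W$ is a profile and $\operatorname{Var}Q_n(s)\le W(u)$ for all $0<u\le1$ and $s\in\mathcal S_u$, then*

$$Eh^2(f,\hat f_n)\le C\Psi(W).$$

*Proof.* This is trivial if $\Psi(W)\ge2^{-8}$. Otherwise take expectations in (2.9), using Lemma 5(i) and $ET_n=2\delta\le2\Psi(W)$. □

**Theorem 3.2.** *Let $W$ be a profile. Suppose that $\operatorname{Var}\sum_{i\in B}s(U_i)\le|B|W(u)$ for every finite block $B$ of consecutive indices, every $0<u\le 1$ and every $s\in\mathcal S_u$. Then, with probability one,*

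$$h^2(f,\hat f_n)=o\big[\Psi(W/n)\log^4n\big].$$

*Proof.* We use the Rademacher–Menshov argument. Note that $\Psi(W/2^r)\to0$. For large $r$, apply Theorem 2.1 with the single profile $W/2^r$ to all $n\in(2^{r-1},2^r]$.

Let $\mu_B(s)=\sum_{i\in B}[s(U_i)-Es(U_i)]$. Lemma 5(i) gives $E\|\mu_B\|^2\le C|B|2^r\Psi(W/2^r)$. Each set $\{1,\dots,n\}$ is a disjoint union of at most $r+1$ dyadic blocks of $\{1,\dots,2^r\}$. So $n^2\|\nu_n\|^2\le(r+1)\sum_B\|\mu_B\|^2$, where the sum is over all the dyadic blocks, whose total size is $(r+1)2^r$. Also $T_n\le2T_{2^r}$. Therefore

$$E\max_{2^{r-1}<n\le2^r}h^2(f,\hat f_n)\le Cr^2\Psi(W/2^r).$$

After division by $r^4\Psi(W/2^r)$, these maxima have summable expectations and so tend to zero almost surely. Finally, $\Psi(W/2^r)\le\Psi(W/n)$. □

**Corollary 1.** *Suppose that $\operatorname{Cov}[s(U_i),s(U_{i+k})]\le\rho_k\operatorname{Var}s(U_1)$ for all bounded $s$ and all $i,k\ge1$, where $\rho_k\ge0$ and $K=1+2\sum_{k\ge1}\rho_k<\infty$. Then*

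$$Eh^2(f,\hat f_n)\le C(K/n)^{4/5},$$

*and $h^2(f,\hat f_n)=o(n^{-4/5}\log^4n)$ with probability one. For pairwise independent observations, this holds with $K=1$.*

*Proof.* Use $W(u)=Ku/n$ in Theorem 3.1 and $W(u)=Ku$ in Theorem 3.2. □

The corollary contains both the consistency theorem of [13] and the univariate risk bound of [10].

Now let $1=\alpha_0\ge\alpha_1\ge\cdots\ge0$, and let $\mathcal G_i=\sigma(X_1,\dots,X_i)$, which is trivial for $i\le0$. Let $\mathcal P(\alpha)$ be the class of laws of sequences with a common log-concave marginal density such that

$$|P(A\cap B)-P(A)P(B)|\le\alpha_k\quad\text{for all }i,k\ge1,\ A\in\mathcal G_i,\ B\in\sigma(X_t:t\ge i+k).$$

We use the standard covariance inequality [14]: two variables bounded by one and measurable with respect to these two $\sigma$-fields have covariance at most $4\alpha_k$ in absolute value. The function $\tau$ in (1.1) is non-increasing, right continuous and at least one on $(0,1)$. It is the inverse mixing rate of Doukhan, Massart and Rio [6].

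**Lemma 6.** *If $w$ is positive and non-increasing on $(0,1)$, and $W(u)=\int_0^uw$, then*

$$\int_0^1[W(u)/u^2]^{4/5}du\le C\int_0^1[w(u)/u]^{4/5}du.$$

*Proof.* We have $W(u)\le\sum_{r\ge1}2^{-r}u\,w(2^{-r}u)$. By subadditivity of the power $4/5$,

$$\Big[\frac{W(u)}{u^2}\Big]^{4/5}\le\sum_{r\ge1}2^{-8r/5}\Big[\frac{w(2^{-r}u)}{2^{-r}u}\Big]^{4/5}.$$

Integrate, and use $\sum_r2^{-3r/5}<\infty$. □

**Theorem 3.3.** *For every sequence $\alpha$, every law in $\mathcal P(\alpha)$ and every $n$,*

$$Eh(f,\hat f_n)\le C\sqrt{R_n}.$$

*Proof.* We may suppose that $R_n$ is less than a small universal constant. Let $u_*=\inf\{u\in(0,1):\tau(u)\le nu\}$ and $q=\tau(u_*)$. Then $1/n\le u_*<1$ and

$$1\le q\le nu_*,\qquad \alpha_q\le u_*,\qquad R_n=u_*+\int_{u_*}^1\Big[\frac{\tau(u)}{nu}\Big]^{4/5}du .$$

Put $w=\min(u_*,\tau/n)$ and $W(u)=16\int_0^uw$. This is a profile, and Lemma 6 gives $\Psi(W)\le CR_n<2^{-8}$. Since $w=u_*$ on $(0,u_*)$, we have $W(u)\ge u^2$ for $u\le u_*$. Hence $\delta\ge u_*/2$.

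Using regular conditional distributions, write $\nu_n=\mu_1+\mu_2$, where $\mu_1(s)=n^{-1}\sum_iY_i$, $\mu_2(s)=n^{-1}\sum_iD_i$ and

$$Y_i=s(U_i)-E[s(U_i)\mid\mathcal G_{i-q}],\qquad D_i=E[s(U_i)\mid\mathcal G_{i-q}]-Es(U_i).$$

Let $s\in\mathcal S_u$. Then $E|D_i|=\operatorname{Cov}[\operatorname{sign}D_i,s(U_i)]\le4\alpha_q$. By Lemma 5(ii),

$$E\|\mu_2\|\le Cu_*/\sqrt\delta\le C\sqrt{R_n}.$$

Next, $EY_iY_{i+k}=0$ for $k\ge q$. For $0\le k<q$, the variable $Y_{i+k}$ has conditional mean zero given $\mathcal G_{i-q}$, so

$$EY_iY_{i+k}=E[s(U_i)Y_{i+k}]=\operatorname{Cov}[s(U_i),s(U_{i+k})]-E[s(U_i)D_{i+k}].$$

The middle expression is at most $2u$, and the last is at most $4\alpha_k+4\alpha_q\le8\alpha_k$. Thus

$$E\mu_1(s)^2\le\frac{16}n\sum_{k=0}^{q-1}\min(\alpha_k,u)=\frac{16}n\int_0^u\min\{\tau(v),q\}\,dv\le W(u).$$

By Lemma 5(i), $E\|\mu_1\|^2\le CR_n$. Now take square roots in (2.9) and then expectations, using $\|\nu_n\|\le\|\mu_1\|+\|\mu_2\|$ and $ET_n=2\delta\le CR_n$. □

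## 4. Optimality

We now show that *no estimator improves on Theorem 3.3 by more than a constant factor, even if $\alpha$ is known*. As in the examples of [6], the process will make long stays in regions of small probability. This is combined with Assouad's method [16].

Fix $n$ and an integer $j_*\ge1$. For $1\le j\le j_*$, put

$$v_j=4^{-j},\qquad \tau_j=\min\{\tau(v_j),n\},\qquad B_j=(2^{-j-2},2^{-j-1}],\qquad b_j=\int_{B_j}2x\,dx=\frac3{16}v_j.$$

Let $B_0$ be the rest of $(0,1)$. Define $\pi_j\in(0,1)$ by

$$1-(1-\pi_j)^{\tau_j}=a_j:=\frac{b_j}{1-b_1-\cdots-b_{j-1}}.$$

Since $\sum_jb_j\le1/16$,

$$\pi_j\tau_j\le-\log(1-a_j)\le\frac{a_j}{1-a_j}\le2b_j. \tag{4.1}$$

Let $f$ be a log-concave density on $(0,1)$ with $\int_{B_j}f=b_j$ for $1\le j\le j_*$. For $t\in\mathbb Z$, take mutually independent variables $\xi_{jt}$, $1\le j\le j_*$, and $V_{jt}$, $0\le j\le j_*$. Here $\xi_{jt}$ is Bernoulli with mean $\pi_j$, and $V_{jt}$ has the density $f$ conditioned on $B_j$.

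Call $j$ *active* at time $t$ if $\xi_{js}=1$ for some $s\in(t-\tau_j,t]$. If no index is active, let $X_t=V_{0t}$. Otherwise let $X_t=V_{js}$, where $j$ is the smallest active index and $s$ is the latest such time for $j$.

**Lemma 7.** *The sequence $(X_t)$ is stationary, has marginal density $f$, and its law belongs to $\mathcal P(\alpha)$.*

*Proof.* Stationarity is clear. The smallest active index equals $j$ with probability $a_j\prod_{i<j}(1-a_i)=b_j$, so the marginal density is $f$.

For $t\ge1$, define $X_t^*$ in the same way after setting $\xi_{js}=0$ for all $s\le0$. The sequence $(X_t^*)_{t\ge1}$ is independent of $(X_t)_{t\le0}$. It agrees with $(X_t)$ at all times $t\ge k$, unless $\xi_{js}=1$ for some $j$ and some $s\in(k-\tau_j,0]$. Now $\tau_j>k$ implies $v_j<\alpha_k$. So, by (4.1), this exceptional event has probability at most

$$\sum_{j:\tau_j>k}\pi_j\tau_j\le\frac38\sum_{j:v_j<\alpha_k}v_j\le\frac{\alpha_k}2 .$$

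Therefore the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws is at most $\alpha_k$. □

**Theorem 4.1.** *For every sequence $\alpha$ and every $n$,*

$$c\sqrt{R_n}\le\inf_{\tilde f_n}\sup_{\mathcal P(\alpha)}Eh(f,\tilde f_n)\le\sup_{\mathcal P(\alpha)}Eh(f,\hat f_n)\le C\sqrt{R_n},$$

*where the infimum is over all density estimators based on $X_1,\dots,X_n$.*

*Proof.* Only the first inequality remains. Let $M_j=\lceil(nv_j/\tau_j)^{1/5}\rceil$. The integrand of (1.1) is non-increasing, and it is unchanged when $\tau$ is replaced by $\min(\tau,n)$. Comparing it on $(v_j,4v_j]$ with its value at $v_j$, we may choose $j_*$ so large that

$$\sum_{j=1}^{j_*}v_jM_j^{-4}\ge\frac1{16}\sum_{j=1}^{j_*}v_j\min\Big\{1,\Big[\frac{\tau_j}{nv_j}\Big]^{4/5}\Big\}\ge cR_n. \tag{4.2}$$

Divide $B_j$ into $M_j$ equal intervals $I$, with left endpoints $x_I$. Fix a smooth function $\zeta\not\equiv0$ with compact support in $(0,1)$ and integral zero. For a vector of signs $\sigma=(\sigma_I)$ and a small universal $\epsilon>0$, let

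$$f_\sigma(x)=2x+\epsilon\sum_{j=1}^{j_*}\sum_{I\subset B_j}\sigma_I\,2^{-j}M_j^{-2}\,\zeta\Big(\frac{x-x_I}{|I|}\Big),\qquad 0<x<1 .$$

On $B_j$ we have $|f_\sigma-2x|\le C\epsilon2^{-j}$, $|f_\sigma'-2|\le C\epsilon$ and $|f_\sigma''|\le C\epsilon2^j$. For small $\epsilon$, it follows that $x\le f_\sigma\le3x$ and $f_\sigma f_\sigma''\le(f_\sigma')^2$. So $f_\sigma$ is a log-concave density with mass $b_j$ on $B_j$. Let $P_\sigma$ be the law of $X_1,\dots,X_n$ supplied by Lemma 7.

If $\sigma_I\ne\sigma_I'$ and $I\subset B_j$, then $\omega_I=\int_I(\sqrt{f_\sigma}-\sqrt{f_{\sigma'}})^2$ depends only on $I$, and

$$c\epsilon^2v_jM_j^{-5}\le\omega_I\le C\epsilon^2v_jM_j^{-5}. \tag{4.3}$$

Suppose that $\sigma$ and $\sigma'$ differ only at $I\subset B_j$. Among the variables in the construction, only the $V_{js}$ change their law. Of these, the sample can depend only on those with $\xi_{js}=1$ and $1-\tau_j<s\le n$. Their expected number is at most $2n\pi_j$, and each contributes squared Hellinger distance $\omega_I/b_j$. Condition on the $\xi$'s and use the subadditivity of $h^2$ for product measures. By (4.1) and (4.3),

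$$h^2(P_\sigma,P_{\sigma'})\le\frac{2n\pi_j\omega_I}{b_j}\le\frac{4n\omega_I}{\tau_j}\le C\epsilon^2\le\frac14,$$

once $\epsilon$ is fixed small enough. So $P_\sigma$ and $P_{\sigma'}$ are within $1/2$ in total variation.

Given $\tilde f_n$, let $\hat\sigma$ minimize $h(f_{\hat\sigma},\tilde f_n)$. If $\sigma$ is drawn uniformly, the preceding bound gives $P(\hat\sigma_I\ne\sigma_I)\ge1/4$ for each $I$. Put $\omega=\sum_I\omega_I$. Then $Eh^2(f_\sigma,f_{\hat\sigma})\ge\omega/4$, while $h^2(f_\sigma,f_{\hat\sigma})\le\omega$ always. Hence

$$Eh(f_\sigma,\tilde f_n)\ge\tfrac12Eh(f_\sigma,f_{\hat\sigma})\ge\sqrt\omega/8 .$$

By (4.2) and (4.3), $\omega\ge cR_n$. □

The proof of Lemma 7 bounds the $\beta$-mixing coefficients as well. So Theorem 4.1 remains true for the smaller class of stationary sequences with $\beta_k\le\alpha_k$.

**Corollary 2.** *Let $\Sigma=\sum_{k\ge0}[\alpha_k/(k+1)]^{1/5}$. If $\Sigma<\infty$, then*

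$$\sup_{\mathcal P(\alpha)}Eh^2(f,\hat f_n)\le C\Sigma\,n^{-4/5}.$$

*If $\Sigma=\infty$, then $n^{4/5}\inf_{\tilde f_n}\sup_{\mathcal P(\alpha)}Eh^2(f,\tilde f_n)\to\infty$.*

*Proof.* As $n\to\infty$, $n^{4/5}R_n$ increases to

$$\int_0^1[\tau(u)/u]^{4/5}du=5\sum_{k\ge0}\big[(k+1)^{4/5}-k^{4/5}\big]\alpha_k^{1/5},$$

which lies between $c\Sigma$ and $C\Sigma$. The second assertion follows from Theorem 4.1 and Jensen's inequality. For the first, the covariance inequality gives

$$\operatorname{Var}Q_n(s)\le\frac8n\sum_{k\ge0}\min(\alpha_k,u)=\frac8n\int_0^u\tau(v)\,dv,\qquad s\in\mathcal S_u. \tag{4.4}$$

By Lemma 6, the right side is a finite profile with $\Psi\le C\Sigma n^{-4/5}$. Apply Theorem 3.1. □

## 5. Examples

**Example 1** (polynomial mixing). If $\alpha_k=(k+1)^{-\theta}$ with $\theta>0$, then $u^{-1/\theta}/2\le\tau(u)\le u^{-1/\theta}$. Evaluating (1.1) gives the following orders, with constants depending on $\theta$.

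| | $0<\theta<4$ | $\theta=4$ | $\theta>4$ |
|---|---|---|---|
| $R_n$ | $n^{-\theta/(\theta+1)}$ | $n^{-4/5}\log n$ | $n^{-4/5}$ |

For every $\theta>0$, this is the minimax order of $(Eh)^2$, and the NPMLE attains it. For $\theta>1$ the same is true of $Eh^2$, because (4.4) allows $W(u)=C_\theta u^{1-1/\theta}/n$ in Theorem 3.1. For $\theta\le1$, the upper bound is asserted only for $Eh$.

**Example 2** (long memory). Theorem 2.1 also applies when no mixing condition is available. Let $X_i=F^{-1}(\Phi(Z_i))$, where $(Z_i)$ is a stationary standard Gaussian sequence with correlations $r_k$ and $\Phi$ is the standard normal distribution function. With $K=\#\{0\le k<n:|r_k|>1/2\}$,

$$Eh^2(f,\hat f_n)\le C\Big[\Big(\frac Kn\Big)^{4/5}+\frac1n\sum_{k=0}^{n-1}|r_k|\Big]. \tag{5.1}$$

To see this, take $W(u)=Ku/n$ on $(0,1]$; we may assume that $\Psi(W)<2^{-8}$. By (2.5), $E\|\nu_n\|^2=n^{-2}\sum_{i,i'}\Gamma_{ii'}$, where

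$$\Gamma_{ii'}=\sum_{l\ge0}2^{-l/2}\sum_{I\in\Pi}\ \sum_{A\subset I,\ |A|=2^{-l}|I|}\frac{\operatorname{Cov}[1_A(U_i),1_A(U_{i'})]}{|I|}.$$

At most $2Kn$ pairs have $|r_{|i-i'|}|>1/2$. For these, bound each covariance by $|A|$. By Lemma 1, their total contribution is at most $C(K/n)\sum_j2^jt_j\le C\Psi(W)$.

For any other pair, with correlation $r$, Mehler's formula gives the covariance as $\sum_{m\ge1}r^m(\int_Ae_m)^2$. Here $e_m$ is the $m$th orthonormal Hermite polynomial composed with $\Phi^{-1}$. For fixed $l$ the sets $A$ are disjoint, and $(\int_Ae_m)^2/|I|\le\int_Ae_m^2$. So $\Gamma_{ii'}\le C\sum_{m\ge1}|r|^m\le C|r|$, and (5.1) follows from (2.9).

In particular, the rate $n^{-4/5}$ holds for every log-concave $f$ whenever $r_k=O(k^{-4/5})$, although the correlations need not be summable.
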